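\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\nM}{\widetilde{M}}
\newcommand{\nG}{\widetilde{\Gamma}}
\newcommand{\mm}{\textsf{MM-PGO}}
\newcommand{\amm}{\textsf{AMM-PGO}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\title{A Short Convergence Proof of Majorization Minimization Methods
for Distributed Pose Graph Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Fan and Murphey that their
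majorization minimization methods for distributed pose graph optimization
(PGO), with and without Nesterov's acceleration, converge to first-order
critical points. We derive the theorem from one application of the
parallelogram law: the surrogate equals the objective plus half the squared
norm of an explicit linear image of the step. Evaluating this identity gives
descent, and differentiating it gives stationarity, for both methods at once.
The proof is self-contained and needs no gradient formulas, tangent
projections or compactness of the rotation group. It also shows that the
gradients vanish without the positive definiteness required in the original
theorem, and bounds the sum of their squared norms explicitly.
\end{abstract}

\section{Introduction}\label{sec:intro}
A team of robots performing simultaneous localization and mapping has to
recover its trajectories from noisy relative poses, although no robot has
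access to all of the data. This leads to distributed pose graph optimization
(PGO), a nonconvex least squares problem whose unknowns are divided among the
nodes of a network. Since no node can evaluate the whole objective, a
convergence guarantee has to be assembled from conditions that each node
enforces on its own.

Early methods for distributed PGO use Riemannian gradient steps \cite{tron} or
distributed linear solvers \cite{choudhary}. Building on \cite{fan19}, Fan and
Murphey \cite{fan20} introduced the \mm{} method and its accelerated version
\amm{}, and proved that both converge to first-order critical points. The
methods were later redesigned for robust losses \cite{fan24} and for bundle
adjustment \cite{daba}. All four papers regularize the surrogate for the sake
of the convergence analysis. General results are available for surrogates that
are minimized exactly over a convex set \cite{mairal} and for sequential block
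updates on manifolds \cite{li}. However, they do not directly apply to \amm{},
whose nodes update simultaneously, stop at critical points of nonconvex
subproblems, and choose their momentum and restarts independently.

In this paper, we give a short proof of the main theorem of \cite{fan20},
i.e., all the assertions of its Propositions~2 and~3, under the same
assumptions. The original proof establishes a matrix inequality, uses
regularization to show that the poses eventually move little, and then
estimates projected gradients, separately for each method. We follow the
\emph{midpoints of the inter-node edges} instead of the poses. The
parallelogram law shows that, apart from the optional regularization, their
displacement accounts exactly for the difference between the surrogate and the
objective. The same displacement is therefore bounded by the decrease of the
objective and is itself a bound for the gradient.

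The ideas behind this argument have precedents. The surrogate and the
algorithms are those of \cite{fan19,fan20}. Pairing a descent inequality with
a gradient bound is a classical scheme \cite{attouch}, which \cite{fan20} also
follows. The closest argument is that of Mairal
\cite[Proposition~2.1]{mairal}, who obtains stationarity from the summability
of the majorization gap without showing that the steps vanish. Quadratic terms
that cancel couplings appear in \cite{daubechies} and, in the form of a
signless Laplacian, in \cite{hong}. Following a linear image of the iterates
when the proximal term is only semidefinite is the idea of the reduced scheme
in \cite{bredies}. Our contribution is to combine these ideas into a single
argument that also covers nodewise momentum and restarts.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the
problem. Section~\ref{sec:major} states the identity,
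Section~\ref{sec:methods} recalls the two methods, and Section~\ref{sec:conv}
states the theorem. Section~\ref{sec:compare} compares the argument with the
original one, and Section~\ref{sec:conclusion} summarizes. Complete proofs are
in the two appendices.

\section{Notation}\label{sec:notation}
Matrices and tuples of matrices carry the Frobenius inner product
$\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $\|\cdot\|_2$ is the operator
norm. We write $S\succ T$ if $S-T$ is positive definite. The Euclidean
gradient of $F$ is $\nabla F$. At a point $X$ of an embedded submanifold, the
Riemannian gradient $\grad F(X)$ is the tangent vector for which
$\ip{\grad F(X)}{V}$ is the derivative of $F$ along $V$, for every tangent
vector $V$ at $X$.

\section{Problem Formulation}\label{sec:problem}
Node $\alpha\in\{1,\dots,A\}$ owns $n_\alpha$ poses
$(t_i^\alpha,R_i^\alpha)$, which are collected in a matrix
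\[
X^\alpha\in\XX^\alpha\triangleq\R^{d\times n_\alpha}\times SO(d)^{n_\alpha}.
\]
We write $X=[X^1\ \cdots\ X^A]$ and
$\XX\triangleq\XX^1\times\cdots\times\XX^A\subset\R^{d\times(d+1)n}$, in which
$n=\sum_\alpha n_\alpha$.

An edge $e$ from pose $i$ of node $\alpha$ to pose $j$ of node $\beta$ has a
measurement $(\tilde t_e,\widetilde R_e)\in\R^d\times SO(d)$ and weights
$\kappa_e,\tau_e\ge0$. Its two ends define the linear maps
\begin{align*}
B_e(X)&\triangleq\big[\sqrt{\kappa_e}\,R_i^\alpha\widetilde R_e\quad
 \sqrt{\tau_e}\,(R_i^\alpha\tilde t_e+t_i^\alpha)\big],\\
C_e(X)&\triangleq\big[\sqrt{\kappa_e}\,R_j^\beta\quad
 \sqrt{\tau_e}\,t_j^\beta\big]
\end{align*}
on $\R^{d\times(d+1)n}$. Let $\EE_0$ be the set of intra-node edges
($\alpha=\beta$) and $\EE_1$ that of inter-node edges ($\alpha\ne\beta$).
Distributed PGO \cite{rosen,fan20} is the minimization over $\XX$ of
\begin{equation}\label{eq:F}
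F(X)\triangleq\frac12\sum_{e\in\EE_0\cup\EE_1}\|B_e(X)-C_e(X)\|^2 .
\end{equation}
The symmetric data matrix $\nM$ is defined by $F(X)=\frac12\ip{X\nM}{X}$.

\section{The Majorization Gap of Distributed PGO}\label{sec:major}
In this section, we recall the surrogate of \cite{fan20} and determine by how
much it exceeds $F$. Let
\[
P_e(Y)\triangleq\tfrac12\big(B_e(Y)+C_e(Y)\big)
\]
be the midpoint of the edge $e$ at $Y$.\footnote{This is the midpoint used in
\cite[Appendix~A]{fan20}. The formula in the main text of that paper omits the
term $\frac12t_i^{\alpha(k)}$.} For $\xi\ge0$, the surrogate ties both ends of
each inter-node edge to its midpoint:
\begin{multline}\label{eq:G}
G(X|Y)\triangleq\frac12\sum_{e\in\EE_0}\|B_e(X)-C_e(X)\|^2\\
+\sum_{e\in\EE_1}\Big[\|B_e(X)-P_e(Y)\|^2+\|C_e(X)-P_e(Y)\|^2\Big]\\
+\frac\xi2\sum_{\alpha}\|X^\alpha-Y^\alpha\|^2 .
\end{multline}
Each square involves only one block of $X$. If $G^\alpha(X^\alpha|Y)$ collects
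those that involve $X^\alpha$, then
\begin{equation}\label{eq:split}
G(X|Y)=\sum_{\alpha}G^\alpha(X^\alpha|Y).
\end{equation}
The Hessian of $G(\cdot|Y)$ does not depend on $Y$. It is given by the
symmetric matrix $\nG=\mathrm{diag}\{\nG^1,\dots,\nG^A\}$ with
$G(X|0)=\frac12\ip{X\nG}{X}$, which is written
$\widetilde\Omega+\xi\cdot\I$ in \cite{fan20}.

Our analysis rests on the linear map
\begin{equation}\label{eq:K}
KX\triangleq\Big(\big(2P_e(X)\big)_{e\in\EE_1},\ \sqrt\xi\,X\Big).
\end{equation}

\begin{prop}\label{prop:gap}
For all $X,Y\in\R^{d\times(d+1)n}$,
\begin{equation}\label{eq:gap}
\boxed{\,G(X|Y)=F(X)+\tfrac12\|K(X-Y)\|^2.\,}
\end{equation}
Furthermore, $K$ is injective if and only if $\nG\succ\nM$, and this is the
case whenever $\xi>0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

By \eqref{eq:gap}, $G(\cdot|Y)$ and $F$ have the same Euclidean gradient at
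$Y$. Expanding the quadratic $G^\alpha(\cdot|Y)$ about $Y^\alpha$ thus gives
the form in which it is written in \cite{fan20}:
\begin{multline}\label{eq:taylor}
G^\alpha(X^\alpha|Y)=G^\alpha(Y^\alpha|Y)
+\ip{\nabla_\alpha F(Y)}{X^\alpha-Y^\alpha}\\
+\tfrac12\ip{(X^\alpha-Y^\alpha)\nG^\alpha}{X^\alpha-Y^\alpha},
\end{multline}
in which $\nabla_\alpha F$ is the $\alpha$-th block of $\nabla F$. For
$Y=X^{(k)}$, the constant term is the cost of the intra-node edges of $\alpha$
plus half the cost of its inter-node edges, which is the number
$\overline G^{\alpha(k)}$ of \cite{fan20}. We use \eqref{eq:taylor} only to
confirm that the algorithms below are the original ones.

\section{The Majorization Minimization Methods for Distributed PGO}
\label{sec:methods}
In this section, we recall the two methods of \cite{fan20} and their
assumptions. Both start from any $X^{(0)}\in\XX$, and we set
$X^{(-1)}\triangleq X^{(0)}$.

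In the \mm{} method, every node $\alpha$ takes the step
\begin{equation}\label{eq:mm}
X^{\alpha(k+1)}\leftarrow
\arg\min_{X^\alpha\in\XX^\alpha}G^\alpha(X^\alpha|X^{(k)})
\end{equation}
for $k=0,1,2,\dots$. In the \amm{} method (Algorithm~\ref{alg:amm}), a node
first tries a step with Nesterov's momentum \cite{nesterov}, and falls back on
\eqref{eq:mm} if the trial would increase $G^\alpha(\cdot|X^{(k)})$.

\begin{algorithm}[t]
\caption{The \amm{} Method of \cite{fan20}}\label{alg:amm}
\begin{algorithmic}[1]
\State $s^{\alpha(0)}\leftarrow1$ for all $\alpha$
\For{$k=0,1,2,\dots$ and, in parallel, all $\alpha$}
\State $s^{\alpha(k+1)}\leftarrow
 \frac12\big(\sqrt{4(s^{\alpha(k)})^2+1}+1\big)$\label{line:s}
\State $\gamma^{\alpha(k)}\leftarrow(s^{\alpha(k)}-1)/s^{\alpha(k+1)}$
\State $Y_\alpha^{(k)}\leftarrow
 X^{(k)}+\gamma^{\alpha(k)}(X^{(k)}-X^{(k-1)})$
\State $Z^\alpha\leftarrow
 \arg\min_{X^\alpha\in\XX^\alpha}G^\alpha(X^\alpha|Y_\alpha^{(k)})$
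 \label{line:Z}
\If{$G^\alpha(Z^\alpha|X^{(k)})\le G^\alpha(X^{\alpha(k)}|X^{(k)})$}
 \label{line:test}
\State $X^{\alpha(k+1)}\leftarrow Z^\alpha$
\Else
\State compute $X^{\alpha(k+1)}$ by \eqref{eq:mm}
\State $s^{\alpha(k+1)}\leftarrow\max\{\frac12s^{\alpha(k+1)},1\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite[Algorithm~2]{fan20}, node $\alpha$ extrapolates its own poses and its
own block of the gradient with the coefficient $\gamma^{\alpha(k)}$. Since
$\nabla F$ is linear, the results are the $\alpha$-th blocks of
$Y_\alpha^{(k)}$ and $\nabla F(Y_\alpha^{(k)})$. By \eqref{eq:taylor}, the
subproblem they define is that of line~\ref{line:Z}, up to an additive
constant.

As in \cite{fan20}, the subproblems need not be solved globally, and
``$\arg\min$'' stands for any feasible point with the following properties.

\begin{assumption}\label{as:mm}
The result of \eqref{eq:mm} is a critical point of $G^\alpha(\cdot|X^{(k)})$
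on $\XX^\alpha$ whose value is at most $G^\alpha(X^{\alpha(k)}|X^{(k)})$.
\end{assumption}

\begin{assumption}\label{as:amm}
The result of line~\ref{line:Z} is a critical point of
$G^\alpha(\cdot|Y_\alpha^{(k)})$ on $\XX^\alpha$.
\end{assumption}

\section{The Convergence of the Majorization Minimization Methods}
\label{sec:conv}
\begin{prop}\label{prop:main}
Let $\xi\ge0$, and let $\{X^{(k)}\}$ come from \mm{} under
Assumption~\ref{as:mm}, or from \amm{} under Assumptions~\ref{as:mm}
and~\ref{as:amm}. Then
\begin{enumerate}
\item[(1)] $F(X^{(k+1)})\le F(X^{(k)})$ for all $k$;
\item[(2)] $F(X^{(k)})$ has a finite limit $F^\infty$;
\item[(3)] if $\nG\succ\nM$, and in particular if $\xi>0$, then
$\|X^{(k+1)}-X^{(k)}\|\to0$;
\item[(4)] $\grad F(X^{(k)})\to0$, and in fact
\[
\sum_{k\ge1}\|\grad F(X^{(k)})\|^2
\le8\|K\|_2^2\big(F(X^{(0)})-F^\infty\big).
\]
\end{enumerate}
\end{prop}
\begin{proof}
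See Appendix~\ref{app:main}.
\end{proof}

This contains all six items of each of \cite[Propositions~2 and~3]{fan20}.
Their items (1) and (2) are ours, their items (3) and (5) are our (3), and
their items (4) and (6) assert $\grad F(X^{(k)})\to0$ under the additional
hypothesis $\nG\succ\nM$ or $\xi>0$. As in \cite{fan20}, this limit is what is
meant by convergence to first-order critical points. The separate result of
\cite{fan20} on the convex chordal initialization is not our subject.

By (4), one of the iterates $X^{(1)},\dots,X^{(N)}$ has a gradient of norm at
most $\|K\|_2\sqrt{8F(X^{(0)})/N}$. The factor $\|K\|_2$ depends only on $\xi$
and the inter-node edges, and it stays bounded as $\xi\to0$.

\section{Comparisons}\label{sec:compare}
\subsection{The Original Proof}
Four parts of \cite[Appendices~A--C]{fan20} are no longer needed.

\emph{The matrix inequality.} The original proof matches the gradients of the
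surrogate and the objective edge by edge, compares two Taylor expansions, and
only then identifies the gap as a semidefinite quadratic form. Here the
parallelogram law gives the gap directly as a square.

\emph{The passage through the steps.} The original proof bounds the gap from
below by $\frac\delta2\|X^{(k+1)}-X^{(k)}\|^2$ with $\delta>0$, and bounds the
gradient by step lengths. Here the same vector $K(X^{(k+1)}-X^{(k)})$ occurs
in both estimates, so no conversion is required.

\emph{The geometry of $SO(d)$.} The original proof writes out the tangent
projection and bounds it by compactness. We use only the definition of the
Riemannian gradient.

\emph{The separate analysis of acceleration.} Plain, restarted and accelerated
steps differ only in a scalar $\theta^\alpha\in[0,1]$, and one computation
treats them all.

\subsection{An Example without Regularization}
The passage through the steps could not give Proposition~\ref{prop:main}(4)
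for $\xi=0$, because the steps need not vanish. Take $d=2$, $n_1=2$, $n_2=1$,
unit weights and zero translational measurements. Join the two poses of node 1
by one edge in each direction, with measured rotations $\I$ and $-\I$. Join
the first poses of the two nodes by an edge with measured rotation $\I$. The
intra-node rotational cost is constant on $\XX$:
\[
\tfrac12\|R_1^1-R_2^1\|^2+\tfrac12\|R_1^1+R_2^1\|^2=4 .
\]
Let $X^{(k)}$ have zero translations, $R_1^1=R_1^2=\I$ and
$R_2^1=(-1)^k\I$. The only inter-node midpoint equals $[\I\ \ 0]$ at every
iterate and every extrapolated point. Hence each iterate attains the global
minima $G^1=4$ and $G^2=0$ of all the subproblems. The sequence is a valid run
of both methods, yet every step has length $2\sqrt2$.

\section{Conclusion}\label{sec:conclusion}
We have deduced the convergence guarantees of the \mm{} and \amm{} methods
from the value and the derivative of the identity \eqref{eq:gap}. We have also
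shown that regularization is needed in general for the steps to vanish, but
not for the gradients. Since no property of rotations has been used, the proof
remains valid when the sets $\XX^\alpha$ are arbitrary embedded submanifolds.

\begin{thebibliography}{99}
\bibitem{tron} R.~Tron and R.~Vidal, ``Distributed 3-D localization of camera
sensor networks from 2-D image measurements,'' \emph{IEEE Trans. Automatic
Control}, vol.~59, 2014.
\bibitem{choudhary} S.~Choudhary, L.~Carlone, C.~Nieto, J.~Rogers,
H.~I. Christensen, and F.~Dellaert, ``Distributed mapping with privacy and
communication constraints: Lightweight algorithms and object-based models,''
\emph{Int. J. Robotics Research}, vol.~36, 2017.
\bibitem{fan19} T.~Fan and T.~Murphey, ``Generalized proximal methods for pose
graph optimization,'' in \emph{Int. Symp. Robotics Research}, 2019,
arXiv:2012.02709.
\bibitem{fan20} T.~Fan and T.~Murphey, ``Majorization minimization methods for
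distributed pose graph optimization with convergence guarantees,''
arXiv:2003.05353, 2020.
\bibitem{fan24} T.~Fan and T.~D. Murphey, ``Majorization minimization methods
for distributed pose graph optimization,'' \emph{IEEE Trans. Robotics},
vol.~40, 2024, arXiv:2108.00083.
\bibitem{daba} T.~Fan, J.~Ortiz, M.~Hsiao, M.~Monge, J.~Dong, T.~Murphey, and
M.~Mukadam, ``Decentralization and acceleration enables large-scale bundle
adjustment,'' in \emph{Robotics: Science and Systems}, 2023, arXiv:2305.07026.
\bibitem{mairal} J.~Mairal, ``Optimization with first-order surrogate
functions,'' in \emph{Int. Conf. Machine Learning}, 2013, arXiv:1305.3120.
\bibitem{li} Y.~Li, L.~Balzano, D.~Needell, and H.~Lyu, ``Convergence and
complexity of block majorization-minimization for constrained block-Riemannian
optimization,'' arXiv:2312.10330, 2023.
\bibitem{attouch} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of
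descent methods for semi-algebraic and tame problems: Proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods,''
\emph{Mathematical Programming}, vol.~137, 2013.
\bibitem{daubechies} I.~Daubechies, M.~Defrise, and C.~De~Mol, ``An iterative
thresholding algorithm for linear inverse problems with a sparsity
constraint,'' \emph{Comm. Pure Appl. Math.}, vol.~57, 2004.
\bibitem{hong} M.~Hong, ``Decomposing linearly constrained nonconvex problems
by a proximal primal dual approach: Algorithms, convergence, and
applications,'' arXiv:1604.00543, 2016.
\bibitem{bredies} K.~Bredies, E.~Chenchene, D.~A. Lorenz, and E.~Naldi,
``Degenerate preconditioned proximal point algorithms,'' \emph{SIAM J.
Optimization}, vol.~32, 2022, arXiv:2109.11481.
\bibitem{rosen} D.~M. Rosen, L.~Carlone, A.~S. Bandeira, and J.~J. Leonard,
``SE-Sync: A certifiably correct algorithm for synchronization over the
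special Euclidean group,'' \emph{Int. J. Robotics Research}, vol.~38, 2019.
\bibitem{nesterov} Y.~Nesterov, ``A method of solving a convex programming
problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Mathematics Doklady},
vol.~27, 1983.
\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
The parallelogram law for $B-P$ and $C-P$ reads
\[
\|B-P\|^2+\|C-P\|^2=\tfrac12\|B-C\|^2+\tfrac12\|B+C-2P\|^2 .
\]
Apply it to each bracket of \eqref{eq:G}, for which $B+C-2P=2P_e(X-Y)$. The
first terms on the right, together with the intra-node terms, add up to
$F(X)$. The second terms, together with $\frac\xi2\|X-Y\|^2$, add up to
$\frac12\|K(X-Y)\|^2$. This proves \eqref{eq:gap}.

For $Y=0$, \eqref{eq:gap} says $\ip{X(\nG-\nM)}{X}=\|KX\|^2$, so
$\nG\succ\nM$ exactly when $K$ is injective. If $\xi>0$, the last component
in \eqref{eq:K} makes $K$ injective.\qed

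\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
In either method, for each $k\ge0$ and each node $\alpha$ there is a
$\theta^\alpha\in[0,1]$ such that
\begin{enumerate}
\item[(a)] $G^\alpha(X^{\alpha(k+1)}|X^{(k)})\le
G^\alpha(X^{\alpha(k)}|X^{(k)})$;
\item[(b)] $X^{\alpha(k+1)}$ is critical for $G^\alpha(\cdot|Y_\alpha)$ on
$\XX^\alpha$, in which
$Y_\alpha\triangleq X^{(k)}+\theta^\alpha(X^{(k)}-X^{(k-1)})$.
\end{enumerate}
For the step \eqref{eq:mm}, this is Assumption~\ref{as:mm} with
$\theta^\alpha=0$. For an accepted trial, it is line~\ref{line:test} and
Assumption~\ref{as:amm} with $\theta^\alpha=\gamma^{\alpha(k)}$. This
coefficient lies in $[0,1)$, because $s^{\alpha(k)}\ge1$ throughout and
line~\ref{line:s} returns a number greater than $s^{\alpha(k)}$.

Put $u_k\triangleq K(X^{(k+1)}-X^{(k)})$, so that $u_{-1}=0$.

\medskip
\noindent\textbf{Proof of (1), (2) and (3).}
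Summing (a) over $\alpha$ and applying \eqref{eq:gap} to both sides gives
\begin{equation}\label{eq:descent}
F(X^{(k+1)})+\tfrac12\|u_k\|^2\le F(X^{(k)}).
\end{equation}
Since $F\ge0$, this proves (1) and (2), and by telescoping
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|u_k\|^2\le2\big(F(X^{(0)})-F^\infty\big).
\end{equation}
In particular, $u_k\to0$. Under the hypothesis of (3), $K$ is injective, and
applying a linear left inverse of $K$ to $u_k$ proves (3).

\medskip
\noindent\textbf{Proof of (4).}
Let $V\triangleq\grad F(X^{(k+1)})$, and let $V_\alpha$ be $V$ with all blocks
but the $\alpha$-th set to zero. As $\XX$ is a product, $V_\alpha$ is tangent
to $\XX$ at $X^{(k+1)}$. By \eqref{eq:split} and (b), the derivative of
$G(\cdot|Y_\alpha)$ at $X^{(k+1)}$ along $V_\alpha$ is zero. By
\eqref{eq:gap}, this means
\begin{equation}\label{eq:stat}
\begin{aligned}
\ip{V}{V_\alpha}&=\ip{K(Y_\alpha-X^{(k+1)})}{KV_\alpha}\\
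&=\ip{\theta^\alpha u_{k-1}-u_k}{KV_\alpha}.
\end{aligned}
\end{equation}
Summing over $\alpha$, with $W\triangleq\sum_\alpha\theta^\alpha V_\alpha$,
we get
\[
\|V\|^2=\ip{u_{k-1}}{KW}-\ip{u_k}{KV}.
\]
The $V_\alpha$ are mutually orthogonal, so $\|W\|\le\|V\|$, and the
Cauchy--Schwarz inequality yields
\[
\|\grad F(X^{(k+1)})\|\le\|K\|_2\big(\|u_{k-1}\|+\|u_k\|\big).
\]
Square this, use $(a+b)^2\le2a^2+2b^2$, and sum over $k\ge0$. By
\eqref{eq:sum}, the result is (4).\qed

\begin{remark}
The computation in \cite[Appendix~C]{fan20} treats the trial subproblem
slightly differently from the printed algorithm: it uses one common point
whose $\beta$-th block is extrapolated with $\gamma^{\beta(k)}$. All the
assertions of \cite{fan20} follow for that reading too. Property (a) is
unchanged, so (1)--(3) hold. Property (b) holds with a point $Y_\alpha$
satisfying $\|Y_\alpha-X^{(k)}\|\le\|X^{(k)}-X^{(k-1)}\|$. Since
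$\ip{V}{V_\alpha}=\|V_\alpha\|^2$, the first line of \eqref{eq:stat} gives
\[
\|V_\alpha\|\le\|K\|_2^2
\big(\|X^{(k+1)}-X^{(k)}\|+\|X^{(k)}-X^{(k-1)}\|\big),
\]
which tends to zero by (3) if $\nG\succ\nM$ or $\xi>0$.
\end{remark}

\end{document}
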